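# WELL-POSEDNESS RESULTS WITHOUT RELAXED MONOTONICITY FOR HEMIVARIATIONAL INEQUALITIES ON ROUGH FOUNDATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hemivariational inequality of an elastic membrane whose contact law is bounded but need not be relaxed monotone, so that downward jumps are allowed. On a smooth foundation, uniqueness fails for arbitrarily weak laws. We prove that roughness of the foundation restores well-posedness. Let its profile be a fractional Brownian or Matérn surface of index $H$. We treat two cases: $H<2/3$, with any Lipschitz superpotential and square integrable loads; and $H<2$, with any law of bounded variation and bounded loads. Almost surely, and for all such laws at once, the criterion of Sofonea and Tarzia characterizes convergence to the solution set. This set is finite for almost every load, and it is a single point when the amplitude of the profile is large compared with the law and the load. Neither exponent can be increased. For stationary profiles with $H<2/3$ and correlation length tending to zero, the threshold for uniqueness on bounded sets of loads is exactly the classical smallness condition for the height-averaged law. We also obtain a uniqueness result for a three-dimensional elastic body.

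**Keywords.** Hemivariational inequality; Convergence criterion; Sawtooth law; Rough surface; Regularization by noise.

**2020 Mathematics Subject Classification.** 47J20, 49J52, 60G60, 74K15, 74M15.

## 1. INTRODUCTION

Hemivariational inequalities were introduced to describe nonmonotone laws, such as the sawtooth laws of adhesion and delamination, in which the force drops abruptly when a bond breaks [3, 15, 20]. The existence theory covers these laws. The general theorems on uniqueness, stability and error estimates do not; see [24] and the recent survey [14]. They require the relaxed monotonicity condition

$$j^0(u;v-u)+j^0(v;u-v)\le\alpha_j\|u-v\|^2\quad\forall\,u,v,\tag{1.1}$$

with $\alpha_j$ smaller than the monotonicity constant of the operator. This condition excludes every downward jump, however small.

Well-posedness for hemivariational inequalities goes back to [13] and is treated systematically in [23]. Following [12], Sofonea and Tarzia [25] found necessary and sufficient conditions for a sequence to converge to the solution. Besides (1.1) and the smallness condition, their criterion needs additional assumptions, including uniform continuity of $\partial j$. They ask whether these additional assumptions can be relaxed or removed.

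We consider their model example, the membrane on a foundation, with neither (1.1) nor uniform continuity of $\partial j$. Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain and $V=H_0^1(\Omega)$, with $(u,v)_V=\int_\Omega\nabla u\cdot\nabla v\,dx$. Given $\mu>0$, $g\in(0,\infty]$, a Lipschitz function $q:\mathbb R\to\mathbb R$ and $w\in C(\overline\Omega)$, set

$$K=\{v\in V: v\le g\ \text{a.e.}\},\qquad j(v)=\int_\Omega q(v-w)\,dx .$$

Here $q'$ is the contact law and $w$ is the profile of the deformable layer of the foundation.

**Problem $\mathscr P$.** *Given a load $f$, find $u$ such that*

$$u\in K,\qquad \mu(u,v-u)_V+j^0(u;v-u)\ge\langle f,v-u\rangle\quad\forall\,v\in K.\tag{1.2}$$

This is Problem $\mathscr M^V$ of [25] with the superpotential $(x,r)\mapsto q(r-w(x))$. Real surfaces are commonly modelled by self-affine Gaussian fields [21], and we show that such a profile replaces the missing assumptions on $q$. Our main estimate, Theorem 3.1, states that, almost surely,

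$$\|\xi-\zeta\|_{V^*}\le C\|v-u\|_V\qquad\forall\,v\in V,\ \xi\in\partial j(v),\ \zeta\in\partial j(u),$$

at every $u$ with the regularity of a solution. If the profile has index $H<2/3$, this holds for all Lipschitz $q$ and loads in $L^2(\Omega)$. For fractional Brownian and Matérn profiles of any index $H<2$, it holds for all laws of bounded variation and loads in $L^\infty(\Omega)$.

The convergence criterion and generic finiteness of the solution set follow without any smallness condition. Uniqueness does need one, but it involves only the size or the variation of the law, and not its slope. To our knowledge, no uniqueness theorem was previously available for either of these whole classes of laws.

The mechanism is an elliptic form of regularization by noise. For differential equations, see Davie [8] and Catellier and Gubinelli [6]; for a parabolic equation, see [5]. The formulation in terms of prevalence is borrowed from Galeati and Gubinelli [11]. These works concern evolution problems, while Problem $\mathscr P$ has no time variable, and we use spatial independence instead. Lemma 3.3 is an analogue for surfaces of the theorem of Bass and Burdzy [4] on Brownian local times along Hölder curves. In mechanics, averaging a contact law over the heights of a rough surface is classical; see Fuller and Tabor [10].

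Section 2 collects the assumptions and tools. Section 3 proves the main estimate, and Section 4 derives well-posedness. Section 5 shows that the exponents $2/3$ and $2$ are optimal and, for $H<2/3$, finds the exact uniqueness threshold for fine stationary roughness. Section 6 treats an elastic body.

## 2. PRELIMINARIES

We write $j^0$ and $\partial j$ for the Clarke derivative and subdifferential on $V$. The projection onto $K$ is $P_K$, and $G=(-\mu\Delta)^{-1}:V^*\to V$. The best constant in $\|v\|_{L^2}\le c_0\|v\|_V$ is $c_0$. Elements of $V$ are extended by zero, and $C^\gamma=C^{1,\gamma-1}$ for $1<\gamma<2$. The constants $c,C>0$ may change from line to line.

A subset of a Banach space is *prevalent* if it contains a Borel set all of whose translates have full mass for one compactly supported probability measure [16].

**Laws and loads.** We consider two cases, each with a seminorm $[q]$ and a space of loads $F$:

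$$\text{(L)}\qquad q\ \text{is Lipschitz},\qquad [q]=\|q'\|_\infty,\qquad F=L^2(\Omega);$$

$$\text{(B)}\qquad \operatorname{Var}q'<\infty,\qquad [q]=\|q'\|_\infty+\operatorname{Var}q',\qquad F=L^\infty(\Omega).$$

Set $U_R=\{u\in V:\|\Delta u\|_F\le R\}$. By elliptic regularity, $U_R$ is bounded in $H^2(\Omega)$. In case (B), it is also bounded in $C^\alpha(\overline\Omega)$ for every $\alpha<2$. We denote the set of solutions of Problem $\mathscr P$ by $\mathscr S(f)$.

**Proposition 2.1.** *Let $f\in F$.*

(a) *Each $\xi\in\partial j(v)$ is a function with $\xi\in\partial q(v-w)$ a.e. In particular, $|\xi|\le[q]$.*

(b) *We have $u\in\mathscr S(f)$ if and only if $u=P_KG(f-\zeta)$ for some $\zeta\in\partial j(u)$.*

(c) *The energy $E(v)=\frac\mu2\|v\|_V^2+j(v)-\langle f,v\rangle$ attains its minimum on $K$, and its minimizers are solutions. The set $\mathscr S(f)$ is compact in $V$, and it is contained in $U_R$ whenever*

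$$\|f\|_F+[q]\,\|1\|_F\le\mu R.\tag{2.1}$$

*Proof.* Part (a) follows from [7, Theorems 2.3.10 and 2.7.5]. Part (b) follows from the minimax theorem, since $j^0(u;\cdot)$ is the support function of the convex, weakly compact set $\partial j(u)$.

The energy is coercive and weakly lower semicontinuous, and its minimizers satisfy (1.2). By (b), each solution solves an obstacle problem with right-hand side $f-\zeta$. The Lewy–Stampacchia inequality [22] gives $\min(f-\zeta,0)\le-\mu\Delta u\le f-\zeta$, so $u\in U_R$. Finally, $\mathscr S(f)$ is closed because $j^0$ is upper semicontinuous. □

**Random profiles.** Our basic assumption is the following.

$$\begin{cases}w=w_0+W,\ \text{where } w_0\in C(\mathbb R^2)\text{ is deterministic and}\\ W\text{ is a continuous centered Gaussian field on }\mathbb R^2\text{ with}\\ \mathbb E|W(x)-W(y)|^2=\int|e^{ik\cdot x}-e^{ik\cdot y}|^2S(k)\,dk,\\ S\text{ even},\quad S(k)\ge c\,(1+|k|)^{-2-2H},\quad H>0.\end{cases}\tag{2.2}$$

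In cases (L) and (B), respectively, we shall add

$$H<2/3,\tag{2.3}$$

$$w\in C^\gamma_{\rm loc}(\mathbb R^2)\ \text{a.s., for some }\gamma\in(0,2)\setminus\{1\}\text{ with } H<\frac4{4-\gamma}.\tag{2.4}$$

The standard examples are the fractional Brownian surface, with $S=c|k|^{-2-2H}$ and $H<1$, and the stationary Matérn surface, with $S=c(1+|k|^2)^{-1-H}$. Their paths belong to $C^\gamma_{\rm loc}$ for all $\gamma<H$. Since $H<4/(4-H)$ for $H<2$, they satisfy (2.4), with $w_0=0$, whenever $H<2$.

Fix a nonnegative $\phi_0\in C_c^\infty(B(0,\frac12))$ with $\|\phi_0\|_{L^2}=1$, and let $Z_1$ be its convolution with white noise. This is a smooth stationary Gaussian field of variance one. Its covariance is nonnegative and supported in the unit disc.

**Lemma 2.1.** *Assume (2.2). There is $a_0\in(0,1]$ such that, for each $\rho\in(0,1]$, the field $W$ has, modulo additive constants, the law of $Y+Z$. Here $Z=a_0\rho^HZ_1(\cdot/\rho)$, and $Y$ is an independent continuous centered Gaussian field.*

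*Proof.* The spectral density of $Z$ is a fixed multiple of

$$a_0^2\rho^{2+2H}|\widehat\phi_0(\rho k)|^2\le Ca_0^2\Big(\frac\rho{1+\rho|k|}\Big)^{2+2H}\le Ca_0^2(1+|k|)^{-2-2H}.$$

It is at most $S$ if $a_0$ is small. Take $Y$ with stationary increments and the remaining spectral density. It has a continuous version because $Y+Z$ and $Z$ do. □

We apply Lemma 2.1 only to events that are unchanged when a constant is added to $w$.

**Lemma 2.2.** *Let $Z$ be a multiple of $Z_1(\cdot/\rho)$. Let $\Gamma$ be deterministic and measurable, with $|\Gamma(x,z)|\le m(x)$, where $m\in L^2(\mathbb R^2)$ has bounded support. Then $X=\int\Gamma(x,Z(x))\,dx$ satisfies*

$$\mathbb P\big(|X-\mathbb EX|>t\rho\|m\|_{L^2}\big)\le Ce^{-ct^2}\qquad\forall\,t>0,$$

*with absolute constants.*

*Proof.* Tile the plane by squares $Q$ of side $\rho$, and divide them into four classes of squares at mutual distance at least $\rho$. Within a class, the integrals over the squares are independent and bounded by $\rho\|m\|_{L^2(Q)}$. Apply Hoeffding's inequality to each class. □

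## 3. REGULARIZATION RESULTS

For $s\in(0,1)$, put $N_s(\psi)=\|\psi\|_V^s(\|\psi\|_{L^2}/c_0)^{1-s}$. Thus $N_s(\psi)\le\|\psi\|_V$.

**Definition 3.1.** A profile $w$ is *regularizing*, in case (L) or (B), if there exist $s\in(0,1)$ and constants $L_R$, $R>0$, such that

$$|\langle\xi-\zeta,\psi\rangle|\le L_R\,[q]\,\|v-u\|_V\,N_s(\psi)\tag{3.1}$$

for all $q$ of the corresponding class and all $u\in U_R$, $v,\psi\in V$, $\xi\in\partial j(v)$, $\zeta\in\partial j(u)$.

**Theorem 3.1.** *Assume (2.2).*

a) *If (2.3) holds, then $w$ is almost surely regularizing in case* (L). *Moreover, almost surely, $j\in C^1(V)$ for every Lipschitz function $q$.*

b) *If (2.4) holds, then $w$ is almost surely regularizing in case* (B).

We prepare the proof with two lemmas for each part. For $n\ge1$ and a small $\eta>0$, write

$$\varepsilon=2^{-n},\qquad\rho=\varepsilon^{(1-\eta)/H},\qquad\sigma=a_0\rho^H=a_0\varepsilon^{1-\eta}.\tag{3.2}$$

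Let $p_\sigma$ be the centered Gaussian density on $\mathbb R$ with variance $\sigma^2$.

**Lipschitz superpotentials.** Assume (2.3), and fix $\eta,\delta\in(0,\frac14)$ with $(1-\eta)/H\ge\frac32+3\delta$. Define the translation invariant class

$$\mathscr A_n=\{a:\mathbb R\to\mathbb R:\ |a|\le1,\ \operatorname{Lip}a\le\varepsilon^{-1},\ |a*p_\sigma|\le\varepsilon^2\}.$$

Embed $\overline\Omega$ in a large square torus $\mathbb T$, with characters $e_m$, $m\in\mathbb Z^2$. For use in Section 5, we include a length scale $\lambda\in(0,1]$ and put $w_\lambda=w_0+W(\cdot/\lambda)$.

**Lemma 3.1.** *Let $D_\lambda$ be the least constant in $[1,\infty]$ such that*

$$\Big|\int_\Omega a(u-w_\lambda)e_m\,dx\Big|\le D_\lambda\,\varepsilon^{1+2\delta}(1+\|u\|_{H^2})^{1/2}\tag{3.3}$$

*for all $n\ge1$, $a\in\mathscr A_n$, $|m|\le2\varepsilon^{-4}$ and $u\in H^2(\Omega)$. Then $\sup_\lambda\mathbb P(D_\lambda>t)\to0$ as $t\to\infty$.*

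*Proof.* Fix $t\ge1$ and $n$. By Lemma 2.1, we may replace $w_\lambda$ by $Y+Z$, where $Z=\sigma Z_1(\cdot/(\lambda\rho))$ and $Y$, which includes $w_0$, is independent of $Z$.

Covering $\Omega/\lambda$ by unit squares gives $\mathbb E\operatorname{osc}_\Omega W(\cdot/\lambda)\le C\lambda^{-2}$. By Jensen's inequality, a bound of the same form holds for $Y$ and $Z$. Set $M=tn^2\lambda^{-2}$. Outside an event of probability $C/(tn^2)$, we then have $\operatorname{osc}_\Omega Y\le M$ and $\sup_\Omega|Z|\le M$.

Condition on $Y$ with $\operatorname{osc}_\Omega Y\le M$, and let $\widetilde Z$ be $Z$ truncated at $\pm M$. Fix $m$ and $R=2^l$, $l\ge0$, and consider

$$X(a,u)=\int_\Omega a(u-Y-\widetilde Z)e_m\,dx,\qquad a\in\mathscr A_n,\quad\|u\|_{H^2}\le R.$$

The definition of $\mathscr A_n$ gives $|\mathbb EX|\le C\varepsilon^2+C\,\mathbb P(|Z(0)|>1)\le C\varepsilon^2$.

All the arguments of $a$ lie in one interval $I$ of length $C(R+M)$. By Lemma 2.2, the process $X-\mathbb EX$ has subgaussian increments with respect to $C\lambda\rho\,d$, where

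$$d\big((a,u),(\tilde a,\tilde u)\big)=\min\{1,\ \|a-\tilde a\|_{L^\infty(I)}+\varepsilon^{-1}\|u-\tilde u\|_{L^2}\}.$$

The unit balls of $W^{1,\infty}(0,1)$ in $L^\infty$ and of $H^2(\Omega)$ in $L^2$ both have metric entropy at most $C/\tau$ at precision $\tau$; see [9]. Hence the entropy of our index set for $d$ is at most $C(R+M)/(\varepsilon\tau)$. Its square root is integrable on $(0,1)$. Since $X(0,u)=0$, Dudley's tail bound [26, Theorem 8.1.6] yields

$$\sup_{a,u}|X-\mathbb EX|\le C\lambda\rho\Big(\frac{R+M}\varepsilon\Big)^{1/2}\le C\sqrt t\,n\rho\Big(\frac R\varepsilon\Big)^{1/2}\le C\sqrt t\,\varepsilon^{1+2\delta}R^{1/2},$$

except with probability $2\exp(-(R+M)/\varepsilon)$. Summing the exceptional probabilities over $l$, $m$ and $n$ gives $\mathbb P(D_\lambda>C\sqrt t)\le C/t$, uniformly in $\lambda$. □

Let $\Phi$ be a real even Schwartz function with $\widehat\Phi=1$ near the origin, and let $\Phi_n=2^n\Phi(2^n\cdot)$. Decompose the law into $b_0=q'*\Phi$ and $b_n=q'*(\Phi_n-\Phi_{n-1})$, $n\ge1$.

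**Lemma 3.2.** *Suppose that a profile $w$ satisfies (3.3) with a finite constant $D\ge1$, and let $s=1-\delta/16$. Then $j\in C^1(V)$ and $j'(v)=\sum_{n\ge0}b_n(v-w)$ in $V^*$. Moreover, for $n\ge1$, $u\in U_R$ and $v,\psi\in V$,*

$$\Big|\int_\Omega\big(b_n(v-w)-b_n(u-w)\big)\psi\,dx\Big|\le C_RD\,[q]\,\varepsilon^{\delta/2}\|v-u\|_VN_s(\psi).\tag{3.4}$$

*Proof.* Let $a\in\mathscr A_n$ and $\varphi\in V$. Cut the expansion of $\varphi$ in Dirichlet eigenfunctions at the eigenvalue $\varepsilon^{-2-2\delta}$. This gives $\varphi=\varphi_1+\varphi_2$ with

$$\|\varphi_1\|_{H^2}\le C\varepsilon^{-1-\delta}\|\varphi\|_V,\qquad\|\varphi_2\|_{L^2}\le\varepsilon^{1+\delta}\|\varphi\|_V.$$

We apply (3.3) to $u+\varphi_1$ and use the Lipschitz bound on $a$ to remove $\varphi_2$. For $|m|\le2\varepsilon^{-4}$, we obtain

$$\begin{aligned}\Big|\int_\Omega a(u+\varphi-w)e_m\,dx\Big|&\le C\varepsilon^\delta\|\varphi\|_V+C_RD\varepsilon^{1+2\delta}(1+\varepsilon^{-1-\delta}\|\varphi\|_V)^{1/2}\\&\le C_RD\varepsilon^\delta(\varepsilon+\|\varphi\|_V).\end{aligned}$$

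For a unit vector of $H^s(\mathbb T)$, the Fourier coefficients with $|m|\le\varepsilon^{-4}$ have $\ell^1$ norm at most $C\varepsilon^{-4(1-s)}=C\varepsilon^{-\delta/4}$. The rest of the series has $L^2$ norm at most $C\varepsilon^{4s}\le C\varepsilon^2$. Since $|a|\le1$, it follows that

$$\Big|\int_\Omega a(u+\varphi-w)\psi_1\psi_2\,dx\Big|\le C_RD\varepsilon^{\delta/2}(\varepsilon+\|\varphi\|_V)\|\psi_1\|_{H^s(\mathbb T)}\|\psi_2\|_{H^s(\mathbb T)}.\tag{3.5}$$

All moments of $\Phi_n-\Phi_{n-1}$ vanish. By Taylor's formula, its convolution with $p_\sigma$ has $L^1$ norm at most $C_N(\varepsilon/\sigma)^N$ for every $N$. The same holds for $\varepsilon(\Phi_n-\Phi_{n-1})'$. Therefore $b_n$ and $\varepsilon b_n'$ belong to $C[q]\mathscr A_n$.

Let $\varphi=v-u$, and note that $\|\psi\|_{H^s(\mathbb T)}\le CN_s(\psi)$. If $\|\varphi\|_V\ge\varepsilon$, apply (3.5), with $\psi_1=\psi$ and $\psi_2=1$, to the two terms in (3.4) separately. If $\|\varphi\|_V<\varepsilon$, write their difference as

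$$\int_0^1\!\int_\Omega b_n'(u+t\varphi-w)\varphi\psi\,dx\,dt$$

and apply (3.5) to $\varepsilon b_n'$. Both cases give (3.4).

Finally, the $C^1$ functionals $v\mapsto\int_\Omega(q*\Phi_N)(v-w)\,dx$ converge uniformly to $j$. Their derivatives $\sum_{n\le N}b_n(v-w)$ converge in $V^*$, uniformly on bounded sets, by (3.5) with $u=0$. Hence $j\in C^1(V)$, with the stated derivative. □

**Laws of bounded variation.** Here we bound the area on which a regular function can stay close to the profile.

**Lemma 3.3.** *Assume (2.2), with $w\in C^\gamma_{\rm loc}$ almost surely. Suppose that*

$$0<\gamma<\beta<\alpha<2,\qquad\gamma,\alpha\ne1,\qquad\frac2H-1>\frac{2-\gamma}\beta.\tag{3.6}$$

*Then, almost surely, for each $R$ there is $C$ such that*

$$\big|\{x\in\Omega\cap B(z,t):|w(x)-u(x)-y|<\tau\}\big|\le C\,\tau\,t^{2-\beta}\tag{3.7}$$

*for all $\|u\|_{C^\alpha(\overline\Omega)}\le R$, $y\in\mathbb R$, $z\in\mathbb R^2$ and $t,\tau>0$.*

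*Proof.* Put $r=r_n=\varepsilon^{1/\beta}$. By (3.6), we can choose $\eta<\min(\frac14,\gamma/\beta)$ in (3.2) so that

$$r^\alpha\le\varepsilon^{1+3\eta},\qquad\rho^2\le\varepsilon^{1+6\eta}r^{2-\gamma}.\tag{3.8}$$

Set $\tau_n=\varepsilon^{1-2\eta}$. Take an even $k\in C_c^\infty(-2,2)$ with $0\le k\le1$ and $k=1$ on $[-1,1]$. The function $\kappa(t)=k(t)-\frac12k(t/2)$ is supported in $[-4,4]$, and its moments of order zero and one vanish.

Let $Q$ range over the open squares of side $2r$ centered at points of $r\mathbb Z^2$. Let $\{\chi_Q\}$ be a subordinate partition of unity with $|\nabla\chi_Q|\le C/r$. We use only squares contained in a fixed large disc $\mathscr D$ around $\overline\Omega$.

*Step i). Affine functions.* We claim that, almost surely, for all large $n$, all $Q$ and all affine $\ell$ with $|\nabla\ell|\le\varepsilon^{-1}$,

$$\Big|\int\chi_Q\,\kappa\Big(\frac{w-\ell}\varepsilon\Big)dx\Big|\le C\varepsilon^{3\eta}\big|\{x\in Q:|w-\ell|\le4\tau_n\}\big|+C\varepsilon^{-4\eta}\rho^2.\tag{3.9}$$

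Write $w=Y+Z$ as in Lemma 2.1, with $w_0$ included in $Y$. The Gaussian tail bound on $C\rho^{-2}$ discs of radius $\rho$ gives

$$\mathbb P\big(\sup_{\mathscr D}|Z|>\tau_n\big)\le C\rho^{-2}\exp(-c\varepsilon^{-2\eta}).$$

Jensen's and Markov's inequalities give $\mathbb P(\operatorname{osc}_{\mathscr D}Y>\varepsilon^{-1})\le C\varepsilon$. Both bounds are summable in $n$.

Condition on $Y$ with $\operatorname{osc}_{\mathscr D}Y\le\varepsilon^{-1}$. Let $X$ be the integral in (3.9), with $Z$ truncated at $\pm\tau_n$. For large $n$, its integrand vanishes outside $Q_\ell=\{x\in Q:|Y-\ell|\le2\tau_n\}$. The vanishing moments give

$$\big|\mathbb E\,\kappa\big((t+Z(x))/\varepsilon\big)\big|\le C\varepsilon^3\|p_\sigma''\|_\infty\le C\varepsilon^{3\eta}\qquad\forall\,t\in\mathbb R.$$

Truncation changes this expectation by at most $C\exp(-c\varepsilon^{-2\eta})$, so $|\mathbb EX|\le C\varepsilon^{3\eta}|Q_\ell|$. By Lemma 2.2, except with probability $C\exp(-c\varepsilon^{-\eta})$,

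$$|X-\mathbb EX|\le\varepsilon^{-\eta/2}\rho\,|Q_\ell|^{1/2}\le\varepsilon^{3\eta}|Q_\ell|+\varepsilon^{-4\eta}\rho^2.$$

The admissible $\ell$ with $Q_\ell\neq\emptyset$ have a net of mesh $\varepsilon\rho^2$ in $L^\infty(\mathscr D)$ whose cardinality is polynomial in $\varepsilon^{-1}$. Replacing $\ell$ by its nearest net point $\ell'$ changes $X$ by at most $C\rho^2$. Also, $Q_{\ell'}\subset\{|w-\ell|\le4\tau_n\}$ when $|Z|\le\tau_n$. A union bound over the net and the squares, followed by the Borel–Cantelli lemma, proves (3.9).

*Step ii). Consecutive scales.* Fix a profile in $C^\gamma_{\rm loc}$ for which Step i) holds. From now on, constants and the meaning of "large $n$" depend on $w$ and $R$, but not on $u$ or $y$. Extend $u$ to the plane with a comparable norm, and set

$$h=w-u-y,\qquad d\nu_m=2^mk(2^mh)\,dx,\qquad A_Q=\max_{0\le m<n}\nu_m(Q).$$

Then

$$|\{x\in Q:|h|\le t\}|\le2tA_Q\qquad\text{for }\varepsilon\le t\le1.\tag{3.10}$$

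We claim that, for large $n$,

$$\Big|\int\chi_Q\,d(\nu_n-\nu_{n-1})\Big|\le C\varepsilon^\eta A_Q.\tag{3.11}$$

The left side is $J/\varepsilon$, where $J=|\int\chi_Q\kappa(h/\varepsilon)\,dx|$. We may assume that $|h(x_0)|\le4\varepsilon$ for some $x_0\in Q$, since otherwise $J=0$.

Suppose first that $\gamma>1$ and $T:=|\nabla h(x_0)|\ge\varepsilon^{-\eta}r^{\gamma-1}$. Let $e=\nabla h(x_0)/T$, and let $\kappa_1$ be the compactly supported primitive of $\kappa$. We have $|T-\partial_eh|\le Cr^{\gamma-1}$ on $Q$, and

$$T\kappa(h/\varepsilon)=\varepsilon\,\partial_e[\kappa_1(h/\varepsilon)]+(T-\partial_eh)\kappa(h/\varepsilon).$$

Integration by parts, (3.10) and $\varepsilon\le r^\gamma$ give

$$J\le CT^{-1}(\varepsilon/r+r^{\gamma-1})\,\varepsilon A_Q\le C\varepsilon^{1+\eta}A_Q.$$

In all other cases, $|h|\le C\varepsilon^{-\eta}r^\gamma$ on the whole of $Q$. Then (3.10) gives $r^{2-\gamma}\le C\varepsilon^{-\eta}A_Q$, and (3.8) implies $\varepsilon^{-4\eta}\rho^2\le C\varepsilon^{1+\eta}A_Q$. Let $\ell$ be the Taylor polynomial of $u+y$ at $x_0$ of degree $\lfloor\alpha\rfloor$. By (3.8), it differs from $u+y$ by at most $C\varepsilon^{1+3\eta}$ on $Q$. Hence (3.9) and (3.10) yield

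$$J\le C\varepsilon^{3\eta}|\{x\in Q:|h|\le5\tau_n\}|+C\varepsilon^{-4\eta}\rho^2\le C\varepsilon^{1+\eta}A_Q.$$

This proves (3.11).

*Step iii). Iteration.* Fix $z\in\overline\Omega$ and a large integer $i$. For $n\ge i$, define

$$B_n=B\Big(z,\ r_i+3\sum_{l>n}r_l\Big),\qquad A_n=\max_{0\le m\le n}\nu_m(B_n).$$

For $n>i$, every square of generation $n$ that meets $B_n$ lies in $B_{n-1}$. The squares have bounded overlap, so the sum of $A_Q$ over them is at most $CnA_{n-1}$. Summing (3.11) gives

$$A_n\le(1+Cn2^{-\eta n})A_{n-1}.$$

The product of these factors converges, and $A_i\le2^i|B_i|\le Cr_i^{2-\beta}$. Thus $\nu_m(B(z,r_i))\le Cr_i^{2-\beta}$ for every $m\ge0$. This proves (3.7) for small $t$ and $\tau\le1$. A finite covering of $\overline\Omega$ handles the other values of $t$, and the case $\tau>1$ is immediate. □

**Lemma 3.4.** *Suppose that $w$ and $u$ satisfy (3.7), and let $\beta/2<s<1$. Let $\varphi,\psi\in H^s(\mathbb R^2)$, and let $\zeta\in\partial q(u-w)$ and $\xi\in\partial q(u+\varphi-w)$ be measurable selections. Then*

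$$\int_\Omega|\xi-\zeta|\,|\psi|\,dx\le C\operatorname{Var}(q')\,\|\varphi\|_{H^s}\|\psi\|_{H^s},\tag{3.12}$$

*where $C$ depends only on $\Omega$, $s$, $\beta$ and the constant in (3.7).*

*Proof.* Fix $y$ and put $h=u-w-y$. By (3.7) and $2s>\beta$, the measures $\tau^{-1}\mathbf 1_{\Omega\cap\{|h|\le\tau\}}dx$ have uniformly bounded potentials for the kernel $|x|^{2s-2}$. A multiple of this kernel dominates the Bessel kernel of order $2s$. Schur's test therefore gives the trace inequality (compare [1, Chapter 7])

$$\frac1\tau\int_{\Omega\cap\{|h|\le\tau\}}\varphi^2\,dx\le C\|\varphi\|_{H^s}^2\qquad\forall\,\tau>0.\tag{3.13}$$

We next use Maz'ya's truncation method [19]. For $i\in\mathbb Z$, let $\varphi_i=\min\{(|\varphi|-2^{i-1})^+,2^{i-1}\}$. These are nondecreasing functions of $|\varphi|$ whose sum is $|\varphi|$. Hence

$$\sum_i|\varphi_i(x)-\varphi_i(x')|^2\le|\varphi(x)-\varphi(x')|^2,$$

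and the Gagliardo form of the norm gives $\sum_i\|\varphi_i\|_{H^s}^2\le C\|\varphi\|_{H^s}^2$. Where $2^i<|\varphi|\le2^{i+1}$, we have $|\varphi|\le16\cdot2^{-i-1}\varphi_i^2$. Applying (3.13) with $\tau=2^{i+1}$ and summing, we find

$$I(\varphi):=\int_{\Omega\cap\{|h|\le|\varphi|\}}|\varphi|\,dx\le C\|\varphi\|_{H^s}^2.$$

For $t>0$, distinguish the points where $t|\psi|\le|\varphi|$ from the others. This gives

$$t\int_{\Omega\cap\{|h|\le|\varphi|\}}|\psi|\,dx\le I(\varphi)+I(t\psi).$$

Optimizing in $t$ bounds the last integral by $C\|\varphi\|_{H^s}\|\psi\|_{H^s}$, uniformly in $y$.

Finally, $\partial q(r)$ is the segment between $q'(r-)$ and $q'(r+)$. Therefore

$$|\xi-\zeta|\le\int_{\mathbb R}\mathbf 1_{\{|u-w-y|\le|\varphi|\}}\,d|q''|(y),$$

and (3.12) follows from Fubini's theorem. □

*Proof of Theorem 3.1.* a) Lemma 3.1 gives $D_1<\infty$ almost surely. By Lemma 3.2, $j\in C^1(V)$, so $\partial j=\{j'\}$. Summing (3.4) and using $\operatorname{Lip}b_0\le C[q]$ proves (3.1).

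b) The inequality in (2.4) reads $2/H-1>(2-\gamma)/2$. Hence (3.6) holds for $\beta<\alpha$ close to $2$. Since $U_R$ is bounded in $C^\alpha(\overline\Omega)$, estimate (3.1) follows from Proposition 2.1(a), Lemmas 3.3 and 3.4, and $\|\psi\|_{H^s}\le CN_s(\psi)$. □

**Remark 3.1.** Regularizing profiles are prevalent in $C^\gamma(\overline\Omega)$ for $0<\gamma<2/3$ in case (L), and for $\gamma\in(0,2)\setminus\{1\}$ in case (B). Indeed, take a Matérn field with $H$ slightly larger than $\gamma$, and restrict its law to a compact subset of $C^\gamma(\overline\Omega)$ of positive mass. The lemmas apply for every $w_0\in C^\gamma$. For fixed constants, (3.3) and (3.7) are closed conditions on $w$, which provides the required Borel set.

**Remark 3.2.** Roughness does not make (1.1) true. That condition would imply

$$j(u+t\varphi)+j(u-t\varphi)-2j(u)\ge-\alpha_jt^2\|\varphi\|_V^2.$$

Suppose that $q'$ jumps down at $y$. Take $0\ne\varphi\in C_c^\infty(\Omega)$, and let $u\in V$ tend uniformly to $w+y$ on $\operatorname{supp}\varphi$. The limit of the left side is at most $-ct$ for small $t>0$, a contradiction.

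## 4. WELL-POSEDNESS RESULTS

For a sequence $\{u_n\}\subset V$, we use the following conditions, with their labels from [25].

$(S_1)$ $d(u_n,K)\to0$.

$(S_3)$ $u_n\in K_n$, where $K_n\to K$ in the sense of Mosco.

$(S_4)$ There are numbers $0\le\varepsilon_n\to0$ such that, for all $v\in K$,

$$\mu(u_n,v-u_n)_V+j^0(u_n;v-u_n)+\varepsilon_n(1+\|v-u_n\|_V)\ge\langle f,v-u_n\rangle.$$

As usual, Mosco convergence includes the requirement that weak limits along subsequences belong to $K$.

**Theorem 4.1.** *Let $w$ be regularizing in case* (L) *or* (B). *The following statements hold for every $q$ of that class and all $\mu$ and $g$.*

a) *For each $f\in F$,*

$$d(u_n,\mathscr S(f))\to0\iff(S_1)\text{ and }(S_4)\iff(S_3)\text{ and }(S_4).$$

b) *If (2.1) holds and $\mu_0:=\mu-L_R[q]>0$, then Problem $\mathscr P$ has a unique solution $u$, and*

$$\frac{\mu_0}\mu\|v-u\|_V\le\|v-P_KG(f-\xi)\|_V\le2\|v-u\|_V\qquad\forall\,v\in V,\ \xi\in\partial j(v).\tag{4.1}$$

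c) *There is $c>0$, depending only on $w$ and $\Omega$, such that the problem with profile $\theta w$, $\theta>0$, has a unique solution whenever $[q]+\|f\|_F\le c\mu\theta$.*

d) *The loads $f$ for which $\mathscr S(f)$ is finite form a prevalent subset of $F$.*

*Proof.* a) Assume that $d_n=d(u_n,\mathscr S(f))\to0$. Then $(S_1)$ holds. Let $\bar u_n$ be a nearest solution, let $\zeta_n$ be given by Proposition 2.1(b), and take $\xi_n\in\partial j(u_n)$. Put

$$A_n=-\mu\Delta u_n+\xi_n-f,\qquad\bar A_n=-\mu\Delta\bar u_n+\zeta_n-f.$$

The sequence $\{\bar A_n\}$ is bounded in $V^*$, and $\|A_n-\bar A_n\|_{V^*}\le Cd_n$ by (3.1). Since $\langle\bar A_n,v-\bar u_n\rangle\ge0$ for $v\in K$,

$$\langle A_n,v-u_n\rangle\ge\langle\bar A_n,\bar u_n-u_n\rangle+\langle A_n-\bar A_n,v-u_n\rangle\ge-Cd_n(1+\|v-u_n\|_V).$$

This gives $(S_4)$. Next, $(S_1)$ implies $(S_3)$, with $K_n=\{v:d(v,K)\le d(u_n,K)\}$.

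Now assume $(S_3)$ and $(S_4)$. We argue by compactness, as in [25]. Taking $v=0$ shows that $\{u_n\}$ is bounded. Every subsequence thus has a further subsequence that converges to some $\bar u\in K$, weakly in $V$ and strongly in $L^2(\Omega)$. Taking $v=\bar u$ and using Proposition 2.1(a), we get $\limsup(u_n,u_n-\bar u)_V\le0$. The convergence is therefore strong in $V$. Upper semicontinuity of $j^0$ gives $\bar u\in\mathscr S(f)$, and hence $d_n\to0$.

b) Let $u=P_KG(f-\zeta)$ be a solution. Since $u\in U_R$ and $P_K$ is nonexpansive, (3.1) gives

$$\|P_KG(f-\xi)-u\|_V\le\mu^{-1}L_R[q]\,\|v-u\|_V.$$

This proves (4.1), and uniqueness follows from Proposition 2.1(b).

c) The function $q_\theta(r)=q(\theta r)/\theta$ satisfies $[q_\theta]=[q]$ and

$$\int_\Omega q(v-\theta w)\,dx=\theta\int_\Omega q_\theta(v/\theta-w)\,dx.$$

Hence $\theta w$ satisfies (3.1) on $U_\theta$ with constant $L_1/\theta$. Apply b) with $R=\theta$.

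d) We use a finite-dimensional reduction, as in prevalent versions of the Sard–Smale theorem [18], with the area formula in place of Sard's theorem.

By compactness, the loads with at least $k$ solutions at mutual distance at least $1/m$ form a closed set. So the loads with infinitely many solutions form a Borel set. Let $\phi_i$ be the Dirichlet eigenfunctions, normalized in $F$, and let $\tau_i$ be independent and uniform on $[-1,1]$. It suffices to show that, for each $f_0\in F$, the load $f_0+\sum_i2^{-i}\tau_i\phi_i$ almost surely has finitely many solutions.

All solutions for these loads lie in one set $U_R$. Let $u,\tilde u$ be solutions for two such loads $f,\tilde f$, and put $\varphi=u-\tilde u$. Adding their inequalities and using (3.1) and Young's inequality, we find a constant $\Lambda$ such that

$$\tfrac\mu2\|\varphi\|_V^2\le\langle f-\tilde f,\varphi\rangle+\Lambda\|\varphi\|_{L^2}^2.$$

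Let $\Pi$ be the orthogonal projection onto $V_N=\operatorname{span}(\phi_1,\dots,\phi_N)$. For large $N$, it follows that

$$\tfrac\mu4\|\varphi\|_V^2\le\langle f-\tilde f+\Lambda\Pi\varphi,\varphi\rangle.\tag{4.2}$$

Fix $\tau_i$ for $i>N$. The load then has the form $f_1+t$, with $t$ in a box of $V_N$. To each pair $(t,u)$ with $u\in\mathscr S(f_1+t)$, assign $z=t+\Lambda\Pi u\in V_N$. By (4.2), $z$ determines $u$, and hence $t$, in a Lipschitz way. The points $z$ form a bounded set. The area formula, applied to a Lipschitz extension of $z\mapsto t$, shows that almost every $t$ has finitely many preimages in this set. Fubini's theorem completes the proof. □

Whenever the solution is unique, part a) states that $\mathscr T_1=\mathscr T_2=\mathscr T_3=\mathscr T_{\mathscr P}$ in the notation of [25]. The problem is then well-posed in the senses of Tykhonov and Levitin–Polyak, and the well-posedness concepts of [25] are optimal.

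Since $v$ in (3.1) needs no regularity, the estimate also controls approximations. In the setting of b), let $\tilde u$ solve (1.2) for a load $\tilde f\in V^*$ and a nonempty closed convex set $\widetilde K\subset V$. With $z=G(f-\zeta)$, the same proof gives

$$\mu_0\|\tilde u-u\|_V\le\|\tilde f-f\|_{V^*}+\mu\|P_{\widetilde K}z-P_Kz\|_V.$$

In particular, the Galerkin error is bounded by a multiple of the Galerkin error for a classical obstacle problem.

## 5. SHARP THRESHOLDS

We first show that the exponents $2$ and $2/3$ cannot be increased.

**Theorem 5.1.** *Fix $\mu$ and $g$.*

a) *Suppose that $w$ is of class $W^{2,\infty}$ on some disc in $\Omega$. There is $M$ such that, for every $\delta>0$, Problem $\mathscr P$ has at least two solutions for some data with $\|q'\|_\infty+\operatorname{Var}q'\le\delta$ and $\|f\|_\infty\le M$.*

b) *Let $w$ be a fractional Brownian surface with $2/3<H<1$. Almost surely, for every $\delta>0$, Problem $\mathscr P$ has at least two solutions for some data with $\|q'\|_\infty\le\delta$ and $\|f\|_\infty\le\delta$.*

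*Proof.* Let $q$ be smooth with bounded derivatives, and let $u\in V\cap W^{2,\infty}(\Omega)$ satisfy $\max u<g$. Then $u$ is a solution for $f=-\mu\Delta u+q'(u-w)$. If it is the only solution, it minimizes the energy, and so

$$\mu\|\varphi\|_V^2+\int_\Omega q''(u-w)\varphi^2\,dx\ge0\qquad\forall\,\varphi\in C_c^\infty(\Omega).\tag{5.1}$$

a) Let $x_0$ be the center of the disc. Take $u=\chi\,(w-w(x_0))$, where the cutoff $\chi$ equals one near $x_0$ and has support so small that $\max u<g$. Then $u-w=-w(x_0)$ near $x_0$. We can make $q''(-w(x_0))$ arbitrarily negative while keeping $\|q'\|_\infty+\operatorname{Var}q'\le\min(\delta,1)$. This violates (5.1), and $\|f\|_\infty\le\mu\|\Delta u\|_\infty+1$.

b) *Step i). A consequence of uniqueness.* Fix $\delta$, and fix $\varphi\in C_c^\infty(\Omega)$ equal to one on a square. Choose a nonzero real $\chi\in C_c^\infty(B(0,1))$ with $\mu|\Delta\chi|\le\delta/2$. For large $\nu$, put $r=\nu^{-1/2}$, and place $N\asymp\nu$ discs $B(x_l,r)$ in the square at mutual distance at least $r$. Define

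$$\chi_l=\chi\Big(\frac{\cdot-x_l}r\Big),\qquad X_l=\int e^{-i\nu w}(e^{i\chi_l}-1)\,dx.$$

Suppose that uniqueness holds for all data with $\|q'\|_\infty\le\delta$ and $\|f\|_\infty\le\delta$. Use (5.1) with $u=\nu^{-1}\sum_{l\in I}\chi_l$ and $q'(t)=\frac\delta2\sin(\nu t+t_0)$, for every phase $t_0$. We obtain

$$\Big|\int e^{i\nu(u-w)}\varphi^2\,dx\Big|\le\frac C\nu$$

for every index set $I$. Subtracting the case $I=\emptyset$ gives $|\sum_{l\in I}X_l|\le C/\nu$. Sorting the indices by the signs of the real and imaginary parts, we conclude that

$$\nu\sum_l|X_l|\le C\qquad\text{for all large }\nu.\tag{5.2}$$

*Step ii). Failure of (5.2).* Let $\gamma_1<\gamma<H$, $\rho=\nu^{-1/\gamma_1}$ and $\vartheta=a_0\nu\rho^H$. Since $1/H<3/2$, we can take $\gamma_1$ so close to $H$ that, as $\nu\to\infty$,

$$N\vartheta^6\to\infty,\qquad\nu N\vartheta^3\rho r\to\infty.\tag{5.3}$$

Also, $\vartheta$, $\nu\rho^\gamma$ and $\rho/r$ tend to zero.

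Write $w=Y+Z$ as in Lemma 2.1. Since $\mathbb E|Y(x)-Y(y)|^2\le C|x-y|^{2H}$, the $C^\gamma(\overline\Omega)$ seminorm of $Y$ is bounded in probability, uniformly in $\rho$. Condition on $Y$ with this seminorm at most $M$. The variables $X_l$ are then independent. With $\Psi_l=e^{-i\nu Y}(e^{i\chi_l}-1)$, and with $C_1$ the covariance of $Z_1$,

$$\operatorname{Var}X_l=\iint\Psi_l(x)\overline{\Psi_l(y)}\;e^{-\vartheta^2}\big(e^{\vartheta^2C_1((x-y)/\rho)}-1\big)\,dx\,dy.$$

The kernel is nonnegative and vanishes for $|x-y|\ge\rho$. Its integral in $y$ is at least $c\vartheta^2\rho^2$. On its support,

$$|\Psi_l(x)-\Psi_l(y)|\le C(M\nu\rho^\gamma+\rho/r)\to0.$$

Since $\int|\Psi_l|^2=cr^2$ and $\int|\Psi_l|\le Cr^2$, we get $\operatorname{Var}X_l\ge c\vartheta^2\rho^2r^2$ for large $\nu$.

Lemma 2.2 gives $\mathbb E|X_l-\mathbb EX_l|^4\le C(\rho r)^4$. By Hölder's inequality,

$$2\,\mathbb E|X_l|\ge\mathbb E|X_l-\mathbb EX_l|\ge\frac{(\operatorname{Var}X_l)^{3/2}}{(\mathbb E|X_l-\mathbb EX_l|^4)^{1/2}}\ge c\vartheta^3\rho r.$$

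The variance of $\sum_l|X_l|$ is at most $CN\rho^2r^2$. By Chebyshev's inequality, $\sum_l|X_l|\ge cN\vartheta^3\rho r$, except with probability $C/(N\vartheta^6)$.

In view of (5.3), and since $M$ is arbitrary, $\nu\sum_l|X_l|\to\infty$ in probability. Hence (5.2) fails almost surely. It remains to let $\delta$ run through a sequence tending to zero. □

We do not settle the Gaussian endpoint cases $H=2/3$ and $H=2$.

The constant $L_R$ in Theorem 4.1 is random and not explicit. For fine stationary roughness, the smallness condition takes an explicit and optimal form. Define

$$\bar q(r)=\mathbb E\,q(r-W(0)),\qquad\bar L=\sup_{r<g}\big(-\bar q''(r)\big).$$

**Theorem 5.2.** *Let $W$ be stationary with spectral density $S$, and assume (2.2) and (2.3). Let $q$ be Lipschitz, and consider Problem $\mathscr P$ with profile $w_\lambda=W(\cdot/\lambda)$.*

a) *Suppose that $c_0^2\bar L<\mu$, and let $M>0$. With probability tending to one as $\lambda\to0$, the solution is unique for all loads with $\|f\|_{L^2}\le M$.*

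b) *Suppose that $c_0^2\bar L>\mu$. There is $M>0$ such that, with probability tending to one as $\lambda\to0$, some load with $\|f\|_{L^2}\le M$ has at least two solutions.*

*Proof.* Let $j_\lambda$ be the functional with profile $w_\lambda$, and let $\bar j(v)=\int_\Omega\bar q(v)\,dx$. Fix $R$, and let $\omega_\lambda$ be the Lipschitz constant of $j_\lambda'-\bar j':U_R\subset V\to V^*$. We first prove that

$$\omega_\lambda\to0\quad\text{in probability.}\tag{5.4}$$

Let $p$ be the density of $W(0)$. By (3.4), the terms $b_n$ with $n>N$ contribute at most

$$C_RD_\lambda[q]\,2^{-N\delta/2}+c_0^2[q]\,\|p'-p'*\Phi_N\|_{L^1}$$

to $\omega_\lambda$. By Lemma 3.1, this tends to zero in probability as $N\to\infty$, uniformly in $\lambda$.

For fixed $N$, the function $a=(q'*\Phi_N)'$ is bounded and Lipschitz. The remaining contribution is at most the supremum of $|I_\lambda(z,\varphi\psi)|$ over $z\in U_R$ and $\|\varphi\|_V,\|\psi\|_V\le1$, where

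$$I_\lambda(z,h)=\int_\Omega\big(a(z-w_\lambda)-(a*p)(z)\big)h\,dx.$$

Each $I_\lambda(z,h)$ is centered. Its variance tends to zero by dominated convergence, because the covariance of $W$ vanishes at infinity. The pairs $(z,\varphi\psi)$ form a precompact subset of $L^2\times L^2$, on which $I_\lambda$ is Lipschitz with a deterministic constant independent of $\lambda$. The supremum therefore tends to zero in probability, which proves (5.4).

a) Choose $R$ so that (2.1) holds for all the loads considered. Note that $\bar L\ge0$, since $\bar q'$ is bounded. Two solutions $u,v\in K$ for the same load satisfy

$$\mu\|v-u\|_V^2\le-\langle j_\lambda'(v)-j_\lambda'(u),v-u\rangle\le(c_0^2\bar L+\omega_\lambda)\|v-u\|_V^2.$$

Thus they coincide when $\omega_\lambda<\mu-c_0^2\bar L$.

b) Choose $y<g$ and $\varphi\in C_c^\infty(\Omega)$ such that

$$A:=\mu\|\varphi\|_V^2+\bar q''(y)\|\varphi\|_{L^2}^2<0.$$

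Take $u\in C_c^\infty(\Omega)$ with $u=y$ on $\operatorname{supp}\varphi$ and $\max u<g$, and take $R$ with $u,u+\varphi\in U_R$. The function $u$ is a solution for $f_\lambda=-\mu\Delta u+j_\lambda'(u)$. These loads have a deterministic bound in $L^2(\Omega)$. For small $t>0$, we have $u+t\varphi\in K$ and

$$E(u+t\varphi)-E(u)\le\tfrac12t^2\big(A+Ct+\omega_\lambda\|\varphi\|_V^2\big).$$

Fix $t$ with $A+Ct<0$. By (5.4), the right side is negative with probability tending to one. A minimizer of $E$ is then a second solution. □

The condition $c_0^2\bar L<\mu$ is the smallness condition (5.12) of [25], applied to $\bar q$ on the admissible range $r<g$. If the averaged law is monotone, it holds for every $\mu$, whatever the jumps of $q'$. If $\sigma_0^2$ is the variance of the heights, it holds whenever

$$\sqrt{2/\pi}\;c_0^2\,\|q'\|_\infty<\mu\sigma_0.$$

The superpotentials $q(r)=-c|r|$ show that this constant is best possible.

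## 6. AN EXAMPLE

The estimates of Section 3 also apply when contact takes place on a boundary. Let a homogeneous isotropic elastic body, with positive Lamé coefficients, occupy a bounded Lipschitz domain $\mathscr B\subset\mathbb R^3$. Assume that $\mathscr B$ coincides with $\{x_3>0\}$ in an open neighborhood $\mathscr O$ of the contact zone $\overline\Omega\times\{0\}$. The body is clamped on a subset of $\partial\mathscr B\setminus\mathscr O$ of positive area.

Let $X$ be the space of $H^1$ displacements that vanish on the clamped part, with the elastic energy as inner product. With $v_\nu=-v_3$ and $\theta>0$, set $j(v)=\int_\Omega q(v_\nu-\theta w)\,dx$.

**Problem $\mathscr E$.** *Given a body force $f\in L^\infty(\mathscr B)^3$, find $u\in X$ such that*

$$(u,v)_X+j^0(u;v)\ge\langle f,v\rangle\qquad\forall\,v\in X.$$

**Theorem 6.1.** *Let $w$ be a fractional Brownian surface of any index $H\in(0,1)$. Almost surely, there is $c>0$ such that Problem $\mathscr E$ has a unique solution $u$ whenever*

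$$\|q'\|_\infty+\operatorname{Var}q'+\|f\|_\infty\le c\,\theta.$$

*In that case, for all $v\in X$ and $\xi\in\partial j(v)$,*

$$\tfrac12\|v-u\|_X\le\|(v,\cdot)_X+\xi-f\|_{X^*}\le\tfrac32\|v-u\|_X.\tag{6.1}$$

*Proof.* Replacing $u$, $f$ and $q$ by $u/\theta$, $f/\theta$ and $\theta^{-2}q(\theta\,\cdot)$, we may assume that $\theta=1$. We use the seminorm of case (B) and take $c\le1$. Choose $H<\beta<\alpha<1$, and then $\gamma<H$ so close to $H$ that (3.6) holds.

*Step i). Regularity.* A solution exists by minimization. Every solution satisfies $\|u\|_X\le C$. It also solves the Lamé system with a normal pressure $\zeta\in\partial q(u_\nu-w)$ on $\Omega\times\{0\}$, and $|\zeta|\le1$.

Let $u^0$ be Boussinesq's half-space solution for this pressure [17, Chapter 3]. Its kernel is homogeneous of degree $-1$ and smooth away from the origin. Hence $u^0$ is bounded in $H^1$ and in $C^\alpha$ on bounded sets, uniformly in $\zeta$. The difference $u-u^0$ solves the Lamé system in $\mathscr B\cap\mathscr O$, with bounded body force and zero traction on the flat boundary. The local estimates of [2] bound it in $W^{2,p}$ near the contact zone, for each finite $p$. Thus $\|u_\nu\|_{C^\alpha(\overline\Omega)}\le R$, with $R$ independent of the data.

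*Step ii). Uniqueness.* Since $\beta/2<1/2$, Lemmas 3.3 and 3.4 apply with $s=1/2$. Together with the trace theorem, they give, almost surely, a constant $L$ such that

$$\|\xi-\zeta\|_{X^*}\le L[q]\,\|v-u\|_X\qquad\forall\,v\in X,\ \xi\in\partial j(v).$$

Choose $c\le1/(2L)$. Since $(u,\cdot)_X+\zeta-f=0$, the triangle inequality gives (6.1), and uniqueness follows. □

In mechanical terms, for any sawtooth adhesion law of bounded variation and any bounded load, the equilibrium is unique and stable once the self-affine roughness of the foundation has sufficiently large amplitude.
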